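# Total Inversion Transduction Functions Have No Effective Syntax

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether an algorithm that learns string functions as inversion transduction grammars (ITGs) can confine its guesses to grammars that define functions. It cannot, even if every target is total and lies in the learnable class of Clark (2011). Every recursively enumerable set of ITGs that defines all these targets contains a grammar with exponentially many outputs for some inputs, and exponential is optimal. The same construction shows that the context-free languages with context-free complements have no effective syntax and no hardest language.

## 1. Introduction

A learner that is shown input-output pairs of a function will usually be stopped before anyone knows that it has converged. Its current guess may then be wrong, but one would like it at least to be a function. For finite-state transductions this can be arranged. OSTIA guesses only subsequential functions (Oncina et al., 1993), and the learner of Boiret et al. (2012) guesses only rational ones.

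Clark (2011) went beyond the finite-state case, with an algorithm that identifies a class $\mathcal T_{fk}$ of functions defined by ITGs. It relies on the target being a function, and either total or completed with a special symbol. Yet Clark points out that its intermediate hypotheses may fail to be functions. We ask whether a better algorithm could avoid this.

The guesses of an algorithm form a recursively enumerable (r.e.) set. So the question is whether these functions have an *effective syntax*: an r.e. set of grammars, each defining a function, with at least one grammar for every target. The undecidability of functionality does not answer this. It is also undecidable whether a context-free grammar (CFG) generates a regular language, yet right-linear grammars are a syntax for those languages. We have to exclude every way of rewriting a grammar.

In this paper we show that there is no such syntax, even for the total functions in $\mathcal T_{fk}$, and even if the listed grammars may have subexponentially many outputs per input. Every learner must therefore sometimes guess a grammar with exponentially many outputs. Random bits and translation queries do not help. We also obtain a total ITG function none of whose grammars can be proved to define a function. Finally we show that $\mathrm{CFL}\cap\mathrm{coCFL}$ has neither an effective syntax nor a hardest language.

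Totality is the main obstacle. Undecidability proofs for CFGs use two languages, each checking alternate steps of a computation. A total function must also account for the strings in neither language, and context-free languages are not closed under intersection. Our targets are artificial, so the results limit general guarantees and say nothing about performance on linguistic data.

## 2. Definitions

We write $\lambda$ for the empty string and $|w|_a$ for the number of occurrences of $a$ in $w$. An ITG (Wu, 1997) has a finite set $V$ of nonterminals, a start symbol $S$, and rules

$$A\to[BC],\qquad A\to\langle BC\rangle,\qquad A\to x/m .$$

If $B$ derives $(x,m)$ and $C$ derives $(y,n)$, the first rule derives $(xy,mn)$ and the second derives $(xy,nm)$. The third derives $(x,m)$. The pairs derived from $S$ form the transduction $T(G)$.

Let $v_G(n)$ be the largest number of outputs, possibly infinite, that $G$ gives to a single input of length at most $n$. We call $G$ *functional* if $v_G\le1$. We call it *explosive* if $v_G(n)\ge 2^{\varepsilon n}$ for some $\varepsilon>0$ and all large $n$.

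We recall Clark's class. Given a function $T$, a primal nonterminal $\|x,m\|$ and a dual nonterminal $\|x,y,m,n\|$ are interpreted as

$$I(\|x,m\|)=\{(x,m)\},\qquad I(\|x,y,m,n\|)=\{(z,o): T(xzy)=mon\}.$$

The start symbol is $\|\lambda,\lambda,\lambda,\lambda\|$. A rule is *valid* if applying it to the interpretations on its right side gives a subset of the interpretation on its left. By induction on derivations, valid rules derive only pairs of $T$. The class $\mathcal T_{fk}$ consists of the functions with a finite *kernel*, that is, a finite set of these nonterminals whose valid rules derive all of $T$. It contains the subsequential functions.

We use textbook properties of CFGs and of deterministic pushdown automata (DPDAs) and their languages (DCFLs), as in Hopcroft & Ullman (1979). We also use the following facts.

1. The inputs of an ITG form a context-free language, as do its outputs. The usual product construction restricts either side to a regular set, or removes a fixed prefix from the inputs. These operations are effective.
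2. The letter counts of a context-free language, or of the pairs of an ITG, form an effectively semilinear set (Parikh, 1966). Presburger properties of these counts are therefore decidable.
3. If a CFG without useless symbols or $\lambda$-rules has no derivation $A\Rightarrow^*\alpha A\beta$ with $\alpha,\beta\neq\lambda$, then its language is effectively regular (Chomsky, 1959; Nederhof, 2000).
4. A language is *bounded* if it lies in some $u_1^*\cdots u_k^*$. Boundedness of context-free languages is decidable (Ginsburg & Spanier, 1964). An unbounded context-free language has at least $\gamma^n$ words of length at most $n$, for some $\gamma>1$ and all large $n$ (Bridson & Gilman, 2002).

An *instance* $\iota=(g,s)$ consists of a positive integer $s$ and a map $g$ on the positive integers whose *multiplier* $g(n)/n$ is periodic in $n$. It *halts* if $g^k(s)=1$ for some $k\ge1$. Halting is undecidable (Conway, 1972), so the non-halting instances are not r.e.

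As a running example, let $g$ halve even numbers and triple odd ones. Then $s=4$ halts and $s=6$ does not.

## 3. Principles

Fix an instance and let $\Gamma=\{a,b,c,\#\}$. Consider sequences of positive integers $n_0,\dots,n_k$ with $k\ge 1$, $n_0=s$, $n_1=g(s)$ and $n_k=1$. We encode such a sequence as

$$a^{n_0}\#\,b^{n_1}\#\,a^{n_2}\#\,b^{n_3}\#\cdots\#\,c^{k+1},$$

where each of the $k+1$ *blocks* is followed by $\#$. Let $W$ be the set of these words. For $0\le i<k$, *link* $i$ is *broken* if $n_{i+1}\ne g(n_i)$. Link $0$ is never broken. Define

$$\begin{aligned}
P&=\{w\in W:\text{no even link is broken}\},\\
Q&=\{w\in W:\text{no odd link is broken}\},\\
R&=\Gamma^*\setminus(P\cup Q).
\end{aligned}$$

Then $P\cap Q\neq\emptyset$ exactly when $\iota$ halts. In the example with $s=6$, the sequence $(6,3,2,1)$ is in $P$, $(6,3,9,1)$ is in $Q$, and $(6,3,4,1)$ is in $R$.

The languages $W$, $P$ and $Q$ are DCFLs. Links of one parity use disjoint pairs of blocks, so a DPDA can test them in turn while keeping a count of blocks at the bottom of its stack.

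In a word of $P\cup Q$, the first and last blocks have fixed lengths, and every other block is joined to a neighbour by an unbroken link. Hence there is a constant $C$ such that

$$|w|_a\le C|w|_b\quad\text{and}\quad |w|_b\le C|w|_a\qquad (w\in P\cup Q).\tag{1}$$

**Lemma 1.** *There are no words $u,y,v$ with $y\ne\lambda$ and $uy^jv\in P\cup Q$ for all $j\ge1$.*

*Proof.* We would have $|y|_\#=|y|_c$. If this number were positive, a $\#$ would follow a $c$ in $yy$. So $y$ lies inside one block, contradicting (1). □

Although inclusion between context-free languages is undecidable in general, we can compute freely with context-free subsets of $P$, and likewise of $Q$. This is the purpose of the final run of $c$'s.

**Lemma 2.** *Let $X$ be $P$ or $Q$. Given $\iota$ and CFGs for $L_1,\dots,L_h$, we can decide whether every $L_i\subseteq X$. If so, we can compute the finite family*

$$\big\{\,\{i: w\in L_i\}\;:\;w\in X\,\big\}.$$

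*Proof.* Membership in $W$ is a regular condition together with $|w|_\#=|w|_c$, so $L_i\subseteq W$ is decidable. To check the links, apply a nondeterministic finite transducer that keeps the two blocks of one link of the relevant parity and erases everything else. The graph of $g$ is Presburger definable, so Fact 2 decides whether the image contains a broken link.

Let $\pi$ erase $b$ and $c$ if $X=P$, and erase $a$ and $c$ if $X=Q$. It is injective on $X$, because the $\#$'s determine $k$ and each erased block is fixed or determined by its predecessor.

We claim that $\pi(L)$ is effectively regular for every context-free $L\subseteq X$. Take a grammar for $L$ without useless symbols. Suppose $A\Rightarrow^*xAy$ with terminal strings $x,y$ such that $\pi(x),\pi(y)\ne\lambda$. Then $ux^jvy^jz\in X$ for suitable $u,v,z$ and all $j$. As $y$ contains a letter other than $c$, the case $j=2$ shows that neither $x$ nor $y$ contains $c$. Hence neither contains $\#$. Each therefore lies inside a block, and both are powers of the block letter that $\pi$ retains. This contradicts (1). So after applying $\pi$ to the grammar and removing $\lambda$-rules and useless symbols, we can use Fact 3.

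The claim applies to each $L_i$ and to $X$ itself. By injectivity, a set $J$ belongs to the required family exactly when the regular language

$$\Big(\pi(X)\cap\bigcap_{i\in J}\pi(L_i)\Big)\setminus\bigcup_{i\notin J}\pi(L_i)$$

is non-empty. □

The next lemma supplies totality. The difficulty is that the only two broken links of a word may share a block, so that a stack cannot simply test one after the other.

**Lemma 3.** *$R$ is effectively a finite union of DCFLs and reversals of DCFLs.*

*Proof.* The language $\Gamma^*\setminus W$ is a DCFL. It suffices to give finitely many DPDAs, each reading in one of the two directions, such that a word of $W$ is accepted by one of them exactly when it has broken links of both parities.

For each parity, one machine tests the links of that parity until it finds a broken link $i$. It then tests links $i+3,i+5,\dots$ and accepts if one is broken. These two machines accept only words of the required kind. If they miss such a word, and $i\ge1$ is its first broken link, then link $i+1$ is broken too.

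To handle this case, consider any window of four consecutive blocks $n_{i-1},n_i,n_{i+1},n_{i+2}$. Let $\alpha,\beta,\gamma$ be the multipliers of the first three, and put

$$y_0=D\alpha\beta\gamma\,n_{i-1},\quad y_1=D\beta\gamma\,n_i,\quad y_2=D\gamma\,n_{i+1},\quad y_3=D\,n_{i+2},$$

where the positive integer $D$ makes all four coefficients integers. The three links of the window are unbroken when $y_0=y_1$, $y_1=y_2$ and $y_2=y_3$, respectively. Consider the test

$$y_1\ne y_2\quad\text{and}\quad y_0-y_1+y_2-y_3\neq0.\tag{2}$$

If it holds, the middle link and at least one outer link are broken. It does hold in the missed case, where $y_0=y_1$, $y_1\ne y_2$ and $y_2\ne y_3$.

Fix $(\alpha,\beta,\gamma)$. A left-to-right DPDA can check (2) together with $y_1<y_2$. It pushes $y_0$ tokens, a marker, and $y_1$ tokens. It cancels the latter against the $y_2$ tokens supplied by the third block. If that block has a surplus, it removes the marker and pushes the surplus. The stack then holds $y_0-y_1+y_2$ tokens, which it compares with $y_3$. Its finite control verifies the three multipliers. The mirror-image machine checks (2) together with $y_1>y_2$, reading from right to left.

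Take one machine for each direction, each triple of multipliers and each offset modulo four. It tests the disjoint windows at that offset in turn, clears its stack between them, and accepts if some test succeeds. □

For $(6,3,4,1)$ in our example, $D=4$ gives $(y_0,y_1,y_2,y_3)=(18,18,8,4)$, and a right-to-left machine accepts.

## 4. Learnable targets

Let $\Sigma=\Gamma\cup\{\diamond\}$ and $\Delta=\{\mathsf p,\mathsf q,\mathsf r\}$. Give each $w\in\Gamma^*$ a tag $t(w)$, which is $\mathsf p$ on $P$, $\mathsf q$ on $Q\setminus P$, and $\mathsf r$ on $R$. Our basic total function is the tagger

$$F(w_1\diamond w_2\diamond\cdots\diamond w_n)=t(w_1)t(w_2)\cdots t(w_n)\qquad(n\ge1,\ w_i\in\Gamma^*).$$

To obtain a finite kernel we will add, for each nonterminal, inputs that test membership in its language. The function must remain total, so the complements of these languages need grammars too.

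**Lemma 4.** *Given finitely many DCFLs and reversed DCFLs over $\Sigma$, we can construct a CFG with rules of the forms $A\to BC$, $A\to uB$, $A\to Bu$ and $A\to u$, for $u\in\Sigma^*$, with the following property. Each given language, and the complement of each $L(A)$, is a union of languages $L(B)$.*

*Proof.* The property is preserved by reversing a grammar and by taking disjoint unions of grammars, so one DCFL suffices. Take a DPDA in the usual normal form for complementation. Each pair of a state and a top symbol prescribes exactly one of reading, pushing and popping. There is no infinite run without reading. Acceptance depends on the state in which the machine waits to read after the input ends.

Start the machine in state $q$ with the single stack symbol $X$. Let $K(q,X,q')$ contain the words that it reads completely and then empties its stack in state $q'$. Let $M(q,X,q')$ contain the words after which it waits to read in state $q'$ with a non-empty stack. These languages are generated by the following rules.

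- If $(q,X)$ pops and enters $q'$, use $K(q,X,q')\to\lambda$.
- If it reads a letter $\sigma$ and enters $q_\sigma$, use $K(q,X,q')\to\sigma K(q_\sigma,X,q')$, the same rule for $M$, and $M(q,X,q)\to\lambda$.
- If it pushes $Y$ and enters $r$, use $K(q,X,q')\to K(r,Y,r')K(r',X,q')$ and $M(q,X,q')\to K(r,Y,r')M(r',X,q')$ for all $r'$, and also $M(q,X,q')\to M(r,Y,q')$.

Add nonterminals for $\{\lambda\}$, for $\Sigma^+$, and for each $K(q,X,q')\Sigma^+$. For fixed $(q,X)$, determinism implies that the languages $K(q,X,q')$, $K(q,X,q')\Sigma^+$ and $M(q,X,q')$, over all $q'$, partition $\Sigma^*$. So every complement is a union of the required kind. The given DCFL is a union of languages $M(q,X,q')$. □

By Lemma 3, each of $P$, $Q$, $R$, $P\diamond$, $Q\diamond$ and $R\diamond$ is a finite union of DCFLs and reversed DCFLs. Apply Lemma 4 to all their pieces. Choose $\ell$ so that $|\Sigma|^\ell$ exceeds the number of nonterminals. Fix one word $h_0\in\Sigma^\ell$ and a surjection $h\mapsto A_h$ from the other words of $\Sigma^\ell$ onto the nonterminals. Define

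$$T_\iota(h_0x)=F(x),\qquad
T_\iota(hx)=\begin{cases}\mathsf p&x\in L(A_h)\\ \mathsf q&\text{otherwise}\end{cases}\quad(h\ne h_0),$$

and let $T_\iota(x)=\lambda$ for $|x|<\ell$. Whether or not $\iota$ halts, $T_\iota$ is total and computable uniformly in $\iota$.

**Lemma 5.** *If $\iota$ does not halt, then $T_\iota\in\mathcal T_{fk}$.*

*Proof.* Besides $S$, take the dual nonterminals

$$N=\|h_0,\lambda,\lambda,\lambda\|,\qquad N_\tau=\|h_0,\lambda,\tau,\lambda\|\ \ (\tau\in\Delta),\qquad \hat A=\|h,\lambda,\mathsf p,\lambda\|,$$

choosing one $h$ with $A_h=A$ for each $A$. Then $I(N)=F$, $I(N_\tau)=\{(x,m):F(x)=\tau m\}$ and $I(\hat A)=L(A)\times\{\lambda\}$.

Each CFG rule becomes a valid straight or terminal rule with empty output, using $\|u,\lambda\|$ for a terminal string $u$. So $\hat A$ derives all of $I(\hat A)$. The following rules are also valid:

$$\begin{aligned}
N&\to[\,\|\lambda,\tau\|\ N_\tau\,],\\
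N_\tau&\to[\,\|\lambda,\lambda\|\ \hat B\,]&&\text{if }L(B)\subseteq t^{-1}(\tau),\\
N_\tau&\to[\,\hat B\ N\,]&&\text{if }L(B)\subseteq t^{-1}(\tau)\diamond,\\
S&\to[\,\|h_0,\lambda\|\ N\,],\\
S&\to[\,\|h,\mathsf p\|\ \hat A_h\,],\\
S&\to[\,\|h,\mathsf q\|\ \hat B\,]&&\text{if }L(B)\cap L(A_h)=\emptyset,\\
S&\to x/\lambda&&\text{if }|x|<\ell .
\end{aligned}$$

Since $\iota$ does not halt, the sets $t^{-1}(\tau)$ are exactly $P$, $Q$ and $R$. By Lemma 4 and induction on the number of separators, the first three lines derive all of $F$ from $N$. The remaining lines then derive all of $T_\iota$. □

## 5. Algorithm

We now give a test that accepts every grammar for $T_\iota$ when $\iota$ does not halt, and only explosive grammars when it does. We assume that ITGs have no useless nonterminals and that each terminal rule has at most one input letter. Both conditions can be arranged effectively.

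A *segment* of an input is a maximal occurrence of a factor in $\Gamma^+$. A *slot* is a pair $(A,m)$ of a nonterminal and an output string. Its language is

$$L_{(A,m)}=\{w\in\Gamma^+:A\Rightarrow^*(w,m)\}.$$

A *form* $\alpha$ is a non-empty string of slots, and $L_\alpha$ is the concatenation of their languages. It is effectively context-free.

Let $G^+$ extend $G$ by treating slots as new input letters, with rules $A\to(A,m)/m$. Each computation below uses only finitely many of these rules. Grafting derivations gives the following property.

> **Substitution.** If each slot in a pair of $T(G^+)$ is replaced by a word of its language, the result is a pair of $T(G)$ with the same output.

For the grammars that concern us there is a converse using short forms.

**Lemma 6.** *Suppose every segment of every input of $G$ lies in $P\cup Q$, and let $(x,m)\in T(G)$. Then we can replace each segment $w$ of $x$ by a form $\alpha$ with $w\in L_\alpha$ and $|\alpha|\le2|V|$, so that the resulting pair is in $T(G^+)$.*

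*Proof.* Fix a derivation tree and a segment. Take the maximal subtrees whose input yield is non-empty and lies within the segment. Their yields partition the segment, and their root labels and outputs give the form. It remains to count them.

If one of them is the whole tree, we are done. Otherwise each has a sibling containing either the letter just before the segment or the letter just after it. Consider subtrees of the first kind. Their parents are distinct ancestors of the letter before the segment, and the input yield of each parent ends inside the segment.

Suppose two of these parents have the same label. The input yield of the upper one is $x'zy$, where $z$ is that of the lower one and $y$ is a non-empty factor of the segment. Write the segment as $uyv$. Since $z$ contains the letter before the segment, repeating the part of the tree between the two nodes gives inputs with segments $uy^jv$ for all $j\ge1$. This contradicts Lemma 1.

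So there are at most $|V|$ subtrees of the first kind, and symmetrically of the second. □

Call finite sets of forms $\mathcal F_P,\mathcal F_Q$ *admissible* if $L_\alpha\subseteq X$ for every $\alpha\in\mathcal F_X$, where $X=P,Q$. The *$X$-type* of $w\in X$ is $\{\alpha\in\mathcal F_X:w\in L_\alpha\}$. By Lemma 2, admissibility is decidable and the types that occur can be listed.

For a $P$-type $\mathcal A$ and a $Q$-type $\mathcal B$, let $O(\mathcal A,\mathcal B)$ be the set of outputs that the extended grammar gives to inputs

$$\alpha_1\diamond\cdots\diamond\alpha_n\qquad(n\ge1,\ \alpha_i\in\mathcal A\cup\mathcal B).$$

These inputs form a regular set, so $O(\mathcal A,\mathcal B)$ is effectively context-free.

**Algorithm 1** (input: an ITG $G$ and an instance $\iota$)

1. Construct an ITG $G'$ for $\{(x,m):(h_0x,m)\in T(G),\ m\in\{\mathsf p,\mathsf q\}^*\}$.
2. Reject if $T(G')$ is empty or contains a pair with $|m|\ne|x|_\diamond+1$.
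3. Enumerate the admissible pairs $\mathcal F_P,\mathcal F_Q$ for $G'$. Accept on finding one for which $O(\mathcal A,\mathcal B)$ is unbounded for every $P$-type $\mathcal A$ and every $Q$-type $\mathcal B$.

Each individual check is decidable by Lemma 2 and Facts 1, 2 and 4. The accepted pairs $(G,\iota)$ therefore form an r.e. set.

## 6. Correctness

**Lemma 7.** *If $\iota$ does not halt and $T(G)=T_\iota$, then Algorithm 1 accepts.*

*Proof.* Here $T(G')$ is $F$ restricted to inputs $w_1\diamond\cdots\diamond w_n$ with all $w_i\in P\cup Q$. So Step 2 does not reject, and Lemma 6 applies to $G'$.

Fix a derivation containing a nonterminal $A$. We may put at that node any derivation of $(w,m)$ from $A$ with $w\in\Gamma^+$, and the number of separators in the result does not depend on which we choose. All these $m$ therefore have the same length, so only finitely many slots have non-empty languages. Let $\mathcal F_X$ consist of all forms of length at most $2|V|$ with $\emptyset\ne L_\alpha\subseteq X$, where $V$ is the set of nonterminals of $G'$. This pair is admissible.

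Let $\mathcal A$ be the type of $w\in P$ and $\mathcal B$ the type of $w'\in Q$. Any $m\in\{\mathsf p,\mathsf q\}^+$ is the output of an input whose $i$th segment is $w$ if $m_i=\mathsf p$, and $w'$ if $m_i=\mathsf q$. Lemma 6 replaces these segments by forms $\alpha_1,\dots,\alpha_n$.

By substitution, any word of $L_{\alpha_i}$ can stand in position $i$ without changing the output, so its tag is $m_i$. Thus $\alpha_i\in\mathcal A$ if $m_i=\mathsf p$, and $\alpha_i\in\mathcal B$ otherwise. Hence $O(\mathcal A,\mathcal B)\supseteq\{\mathsf p,\mathsf q\}^+$, which is unbounded. □

**Lemma 8.** *If $\iota$ halts and Algorithm 1 accepts $(G,\iota)$, then $G$ is explosive.*

*Proof.* Take $w\in P\cap Q$. With respect to the accepted pair of sets, $w$ has both a $P$-type $\mathcal A$ and a $Q$-type $\mathcal B$. It lies in $L_\alpha$ for every $\alpha\in\mathcal A\cup\mathcal B$. By substitution, every $m\in O(\mathcal A,\mathcal B)$ is an output of $G'$ on an input $w\diamond\cdots\diamond w$. By Step 2, that input has exactly $|m|$ copies of $w$.

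By Fact 4, for some $\gamma>1$ and all large $n$, at least $\gamma^n$ such outputs have length at most $n$. They are shared among $n$ inputs, so

$$v_G\big(\ell+n(|w|+1)\big)\ge\gamma^n/n .$$

Since $v_G$ is non-decreasing, $G$ is explosive. □

We can now prove the main result.

**Theorem 1.** *Let $\mathcal G$ be an r.e. set of ITGs containing a grammar for every total function $\Sigma^*\to\Delta^*$ in $\mathcal T_{fk}$. Then $\mathcal G$ contains an explosive grammar. In particular, its members are not all functional.*

*Proof.* Suppose it contains none. If $\iota$ does not halt, Lemmas 5 and 7 give a $G\in\mathcal G$ such that $(G,\iota)$ is accepted. If $\iota$ halts, Lemma 8 shows that there is no such $G$. The non-halting instances would therefore be r.e. □

The exponential rate cannot be raised. For any ITG, the set of length pairs $(|x|,|m|)$ is effectively semilinear. If it has a period $(0,j)$ with $j>0$, then some input has infinitely many outputs. Otherwise $|m|=O(|x|+1)$, and so $v_G(n)\le2^{O(n)}$. The grammars of the second kind form a decidable set that contains every functional ITG.

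For the consequence for learning, allow the learner to be any algorithm that reads examples, tosses fair coins, asks for the outputs on inputs of its choice, and emits ITGs. Present the examples in length-lexicographic order. We need not even require convergence.

**Theorem 2.** *Let $\delta\in[0,1)$ be rational. Suppose that for every total $T:\Sigma^*\to\Delta^*$ in $\mathcal T_{fk}$, a learner emits a grammar for $T$ at some time with probability greater than $\delta$. Then on some total subsequential target it emits an explosive grammar with probability greater than $\delta$.*

*Proof.* Simulate the learner on $T_\iota$. Let $J$ be the set of instances for which, with probability greater than $\delta$, it emits a $G$ such that Algorithm 1 accepts $(G,\iota)$. Membership in $J$ is witnessed by finitely many finite runs, so $J$ is r.e.

By Lemmas 5 and 7, $J$ contains every non-halting instance. It must therefore contain a halting instance $\iota$ as well. By Lemma 8, each of the witnessing runs for $\iota$ emits an explosive grammar.

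These runs consult $T_\iota$ on finitely many inputs. The function that agrees with $T_\iota$ there and returns $\lambda$ elsewhere is total and subsequential, and it produces the same runs. □

**Corollary 1.** *For every consistent, effectively axiomatised extension of Peano arithmetic, there is a total function in $\mathcal T_{fk}$ none of whose ITGs is provably functional in that theory.*

*Proof.* The provably functional ITGs form an r.e. set. They really are functional, since Peano arithmetic can verify any two derivations with the same input and different outputs. Apply Theorem 1. □

## 7. Complements

The simplest total functions answer yes or no. An ITG for such a function amounts to a context-free language with a context-free complement. These languages also have no effective syntax, even if a grammar for the complement need not be supplied.

**Theorem 3.** *Let $\mathcal H$ be an r.e. set of CFGs, each generating a language with a context-free complement. Then some context-free language with a context-free complement has no grammar in $\mathcal H$.*

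*Proof.* Let $Z=d^+e^+f^+$, over three new letters. Let $Z_1$ and $Z_2$ consist of its words $d^ie^jf^k$ with $i=j$ and with $j=k$, respectively. Put $L_\iota=PZ_1\cup QZ_2$. If $\iota$ does not halt, the complement of $L_\iota$ is

$$\overline{\Gamma^*Z}\ \cup\ P(Z\setminus Z_1)\ \cup\ Q(Z\setminus Z_2)\ \cup\ RZ,$$

which is context-free by Lemma 3.

Regard a CFG $H$ as an ITG with empty outputs. For a finite set of forms $\mathcal A$, let $Y(\mathcal A)$ be the set of $z\in Z$ such that $\alpha z$ is an input of $H^+$ for some $\alpha\in\mathcal A$. Say that $H$ *passes* for $\iota$ if $L(H)\subseteq\Gamma^*(Z_1\cup Z_2)$ and there is an admissible pair for which

$$Z_1\setminus Z_2\subseteq Y(\mathcal A),\qquad Z_2\setminus Z_1\subseteq Y(\mathcal B)$$

for all $P$-types $\mathcal A$ and $Q$-types $\mathcal B$. Words of $Z$ are determined by their letter counts, so these inclusions are decidable by Fact 2. Passing is therefore r.e.

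Suppose first that $\iota$ does not halt and $L(H)=L_\iota$. Choose $\mathcal F_P,\mathcal F_Q$ as in Lemma 7. For $w\in P$ and $z\in Z_1\setminus Z_2$, Lemma 6 gives a form $\alpha$ of length at most $2|V|$ with $w\in L_\alpha$ and $\alpha z$ an input of $H^+$. By substitution $L_\alpha z\subseteq L_\iota$, which forces $L_\alpha\subseteq P$. So $\alpha$ belongs to the type of $w$. The argument for $Q$ is symmetric, and $H$ passes.

Suppose next that $\iota$ halts and $H$ passes. Take $w\in P\cap Q$ and let $K=\{z\in Z:wz\notin L(H)\}$. Then $K$ contains every $d^ie^jf^k$ with $i\ne j$ and $j\ne k$. By substitution, it contains no word in which exactly one of $i=j$ and $j=k$ holds.

We show that $K$ is not context-free. Otherwise let $n\ge1$ be its constant in Ogden's lemma, and mark the $e$'s in

$$d^{\,n+n!}\,e^{\,n}\,f^{\,n+(n+1)!}\in K .$$

Each pumped factor is a power of a single letter. One iteration thus adds $p$ letters $e$, with $1\le p\le n$, and copies of at most one other letter.

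- If it adds no $d$, then $n!/p$ iterations give $i=j<k$, which is impossible.
- If it adds $q\ge1$ letters $d$, then $(n+1)!/p$ iterations give $j=k$, so they must also give $i=j$. This means $p+(n+1)q=(n+1)p$. Then $n+1$ divides $p$, which is impossible.

So the complement of $L(H)$ is not context-free, and $H\notin\mathcal H$.

If $\mathcal H$ had a grammar for $L_\iota$ whenever $\iota$ does not halt, the non-halting instances would be exactly those for which some member of $\mathcal H$ passes. They would then be r.e. □

**Corollary 2.** *$\mathrm{CFL}\cap\mathrm{coCFL}$ has no hardest language under inverse homomorphisms, or even under inverse rational functions.*

*Proof.* Let $L_0$ be in the class. Functional finite transducers $\phi$ can be enumerated (Schützenberger, 1975). Each $\phi^{-1}(L_0)$ is effectively context-free. Its complement is the union of $\phi^{-1}(\overline{L_0})$ and a regular set, so it is context-free too. By Theorem 3 these languages do not exhaust the class. Allowing the empty word to be added or removed does not affect the argument. □

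## 8. Discussion

To our knowledge, the existence of an effective syntax had not been settled for total context-free functions or for $\mathrm{CFL}\cap\mathrm{coCFL}$. The closest work is that of Fernau et al. (2017), who characterise the latter class by self-verifying pushdown automata and prove non-semidecidability results and non-recursive size trade-offs. Such results leave room for a syntax with very large grammars, which Theorem 3 excludes. Hartmanis (1985) obtained independence results about context-free languages that hold for every representation, and Corollary 1 is a result of that kind for functionality. Yamakami (2016) shows that some multi-valued context-free functions have no single-valued context-free refinement. Our targets do have functional grammars, and the difficulty lies in certifying any of them.

Greibach (1973) found a hardest context-free language, and later showed that there is no hardest deterministic one (Greibach, 1974). The connection between complete sets and enumerations is familiar from $\mathrm{NP}\cap\mathrm{coNP}$ (Sipser, 1982; Hartmanis & Immerman, 1985), where the absence of complete sets is known only relative to oracles.

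Several ingredients are borrowed. Checking alternate steps with two languages goes back to Hartmanis (1967). Appending $Z_1$ and $Z_2$ follows the usual route to the undecidability of inherent ambiguity (Ginsburg & Ullian, 1966). The idea that a union of two interlocking languages can have a context-free complement comes from a bounded example of Hibbard & Ullian (1966). Lemma 3 extends that phenomenon to arbitrarily long computations.

Theorems 1 and 2 also hold when the hypotheses are synchronous grammars of arbitrary rank (Aho & Ullman, 1969). Only the count in Lemma 6 changes. At most $|V|$ of the parents contain just the letter before the segment, at most $|V|$ contain just the letter after it, and at most one contains both. For rank $\rho$, forms of length $\rho(2|V|+1)$ therefore suffice.

The obstruction does depend on hypotheses being grammars. Given an ITG $G$, let $f_G(x)$ be its output on $x$ if every input of length at most $|x|$ has exactly one output, and let it be $\lambda$ otherwise. This is computable uniformly in $G$. Each $f_G$ either equals $T(G)$ or is constant outside a finite set, so these programs enumerate exactly the total ITG functions. Identification by enumeration (Gold, 1967) therefore learns the class while guessing only its members. By Theorem 1, no algorithm converts all these programs into equivalent ITGs, although each has one.

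We leave two questions open. We do not know whether a learner for total functions can guess only grammars with total domain, if it gives up functionality. Nor do we know whether some r.e. family of functional multiple context-free transducers defines all total ITG functions.
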